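# The Exact Approximation Ratio of Recursive Local Search for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobzinski and Mor gave a deterministic algorithm for maximizing a non-negative submodular function that combines local maxima recursively. They proved that recursion depth 2 yields a $(\frac25-\epsilon)$-approximation and asked whether deeper recursion does better.

This paper determines the worst-case ratio of their algorithm at every depth, as its accuracy parameter tends to zero. The worst case is over the function and over the order, which the algorithm leaves unspecified, in which each call to its greedy subroutine scans the elements. The ratio is given by an explicit max-min recurrence. At depths $0,1,2,3,4$ it equals $\frac13,\frac13,\frac25,\frac25,\frac7{17}$. It converges to a constant $0.427\ldots$ that no finite depth attains, and the gap at depth $d$ is $O(1/d^2)$. The main step is a construction, based on bipartite matchings, of functions on which all levels of the recursion meet their worst case simultaneously.

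## 1 Introduction

A function $f:2^M\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq M$. We consider the problem of maximizing a non-negative submodular function given by value queries, and write $OPT$ for an optimal set.

Feige, Mirrokni and Vondrák [4] showed that local search approximates this problem within $\frac13-\epsilon$, and that beating $\frac12$ by a constant takes exponentially many queries. Buchbinder, Feldman, Naor and Schwartz [2] introduced the double greedy algorithm, which achieves $\frac13$ deterministically and $\frac12$ with randomization. Dobzinski and Mor [3] were the first to beat $\frac13$ deterministically. Their algorithm finds a local maximum $S$, recurses on the subsets and on the supersets of its complement $S^c$, and merges the two answers. They proved a ratio of $\frac25-\epsilon$ at depth 2, and posed the analysis of larger depths as their main open question.

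Soon afterwards, Buchbinder and Feldman [1] obtained a deterministic $\frac12$-approximation by derandomizing double greedy. That settles the approximability of the problem, but leaves open how much can be gained by composing local maxima. Limitations are known for other approaches. Oveis Gharan and Vondrák [6] gave an instance that holds their simulated annealing algorithm to $\frac{17}{35}$, and Huang and Borodin [5] showed that a class of deterministic algorithms resembling double greedy cannot reach $\frac12$. We know of no published analysis of the recursion of [3] beyond depth 2.

We answer the question of [3] with matching bounds at every depth. A *split* of a point $(x,y)\in\mathbb R_{\ge0}^2$ is a choice of $u,q,w,p\ge0$ with $x=u+q$ and $y=w+p$. For a function $\Psi$ on $\mathbb R^2_{\ge0}$, define

$$(\Phi\Psi)(x,y)=\max_{\text{splits}}\ \min\{\,u+w,\ \ u+\Psi(u,p),\ \ w+\Psi(q,w)\,\}.\tag{1}$$

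Let $G_0(x,y)=x+y$, let $G_{d+1}=\Phi G_d$, and put

$$\rho_d=\frac1{1+G_d(1,1)}.$$

The algorithm starts each local search from the output of double greedy, which scans the elements in an arbitrary order. Throughout, the *worst-case ratio* is the infimum over all non-negative submodular functions and all scan orders, chosen separately for each call.

**Theorem 1.1.** *For every depth $d\ge0$ and accuracy $\epsilon>0$, the worst-case ratio of the Dobzinski–Mor algorithm is at least $(1-(d+1)\epsilon)\rho_d$ and at most $\rho_d$.*

**Theorem 1.2.** *We have $\rho_0=\rho_1=\frac13$, $\rho_2=\rho_3=\frac25$ and $\rho_4=\frac7{17}$. The sequence is non-decreasing, and its limit $\rho_\infty$ satisfies*

$$0.427<\rho_\infty<0.428,\qquad 0<\rho_\infty-\rho_d=O(1/d^2).$$

Thus the analysis in [3] is tight, a third level gains nothing, and a fourth level does gain. Removing the depth limit does not take the algorithm past $\rho_\infty$:

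**Theorem 1.3.** *For every $\gamma>0$ there are a non-negative submodular function $f$ and scan orders such that, for every $\epsilon>0$ and every depth, including unlimited depth, the algorithm returns a set of value at most $(\rho_\infty+\gamma)f(OPT)$.*

The guarantee in Theorem 1.1 uses the inequalities behind the composition lemma of [3], written in new variables. The difficulty is to show that nothing more is true. A local maximum found near the root constrains the function on all of its subsets and supersets, so tight examples for two subproblems cannot simply be placed side by side. The function must also be non-negative, and it must lead double greedy to the bad local maximum in every call. Our examples do this for every tie-breaking rule and every choice of improving moves in the local search.

We leave open whether $\rho_\infty$ has a closed form, and whether the ratios change if all calls must use one common scan order.

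## 2 The Approximation Ratio at Every Depth

Subsection 2.1 explains the recurrence and the basic gadget informally. The formal treatment begins in Subsection 2.2.

### 2.1 Warm-Up: Measuring from the Output

Suppose that a call returns a set of value $v$. Describe the call by three numbers:

$$x=v-f(\emptyset),\qquad y=v-f(M),\qquad g=f(OPT)-v.$$

The guarantee of double greedy becomes $g\le x+y$. When the inequalities of [3] are tight, $x$ and $y$ are divided between the two subproblems. The first receives $(u,p)$ and has error $g-u$. The second receives $(q,w)$ and has error $g-w$. Local optimality adds the constraint $g\le u+w$. These are the three terms of (1).

Our examples are assembled from copies of the following function of three indicator variables, and from its mirror image:

$$s-t+t(1-s)+t(1-z).$$

Its maximum is 2, at $\{s,z\}$. Double greedy may begin by taking $t$, because adding $t$ to the empty set and deleting $t$ from the full set both gain 1. After that, no available set is worth more than 1. So the gadget has $(x,y,g)=(1,0,1)$.

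The two product terms count the edges of a matching from present elements to absent ones. We will connect many gadgets by enlarging the graph in which this matching is taken.

### 2.2 The Algorithm

The procedure $USM_\epsilon(h,M,d)$ of [3] works as follows.

1. Shift $h$ by a constant so that $\min(h(\emptyset),h(M))=0$. Run double greedy, then run local search from its output. Call the result $S$.
2. If $d=0$ or $S\in\{\emptyset,M\}$, output $S$.
3. Obtain $T_1$ by a call of depth $d-1$ on the restriction of $h$ to subsets of $S^c$.
4. Obtain $T_2$ by a call of depth $d-1$ on the function $T\mapsto h(S^c\cup T)$, for $T\subseteq S$.
5. Output the best of $S$, $T_1\cup T_2$, $M$ and $\emptyset$.

Double greedy starts from $X=\emptyset$ and $Y=M$. For each element $e$ in turn, it compares $\alpha=h(X+e)-h(X)$ with $\beta=h(Y-e)-h(Y)$. It adds $e$ to $X$ if $\alpha\ge\beta$, and otherwise deletes $e$ from $Y$. Local search makes only strictly improving single-element changes.

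We use the following known properties of Step 1, stated for the shifted function. The first two come from the analysis of deterministic double greedy [2], and the third from [4] (see also [3, Section 2.2]):

$$h(S)\ge\max(h(\emptyset),h(M)),\qquad 3h(S)\ge\max h+h(\emptyset)+h(M),\tag{2}$$

$$h(T)\le(1+\epsilon)h(S)\quad\text{whenever }T\subseteq S\text{ or }T\supseteq S.\tag{3}$$

### 2.3 Proof of Theorems 1.1 and 1.3

Both theorems follow from four lemmas. Alongside $G_d$, we use the sequence $H_0=0$, $H_{d+1}=\Phi H_d$.

**Lemma 2.1.** *Consider a run on a non-negative submodular function $f$. If a call of depth $d$ on a function $h$ with ground set $M'$ returns value $v$, then*

$$\max h-v\le G_d\big(v-h(\emptyset),\,v-h(M')\big)+(d+1)\epsilon f(OPT).$$

**Lemma 2.2.** *The functions $G_d$ decrease and the functions $H_d$ increase to a common limit $G$, uniformly on bounded sets. Moreover, $\Phi G=G$.*

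**Definition 2.3.** A *plan* of depth $k$ is a complete binary tree of depth $k$ whose nodes carry non-negative rational labels $(x,y,g)$. Every leaf satisfies $g\le x+y$. Every internal node, with children $L$ and $R$, satisfies

$$x=x_L+x_R,\qquad y=y_L+y_R,\qquad g=x_L+g_L=y_R+g_R\le x_L+y_R,\tag{4}$$

$$y_L\le x_L\quad\text{or}\quad x_R\le y_R.\tag{5}$$

**Lemma 2.4.** *For every $k$ there is a plan of depth $k$ with root label $(1,1,G_k(1,1))$. There is also one with root label $(1,1,H_k(1,1))$ in which all leaves have $g=0$.*

**Lemma 2.5 (realization lemma).** *Given a plan of depth $k$ with root label $(1,1,g)$, and $\gamma>0$, there are a non-negative submodular function $f$ with $f(OPT)>0$ and scan orders with the following property. For every $\epsilon>0$ and every depth $d\le k$, the algorithm returns value at most $(\frac1{1+g}+\gamma)f(OPT)$. If all leaves have $g=0$, this holds at every depth, including unlimited depth.*

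*Proof of Theorems 1.1 and 1.3.* The function $G_d$ is non-decreasing and homogeneous (Subsection 2.5.1), and $f(\emptyset),f(M)\ge0$. So Lemma 2.1, applied to the top call, gives

$$f(OPT)-v\le v\,G_d(1,1)+(d+1)\epsilon f(OPT).$$

This is the guarantee in Theorem 1.1. The matching bound follows by applying Lemma 2.5 to the first plan of Lemma 2.4 and letting $\gamma\to0$.

For Theorem 1.3, use the second plan with $k$ large. By Lemma 2.2, $1/(1+H_k(1,1))$ tends to $\rho_\infty=1/(1+G(1,1))$. ∎

### 2.4 Proof Overview: The Realization Lemma

We describe the construction, state four claims about it, and deduce Lemma 2.5. The claims are proved in Subsection 2.5.

**Networks.** A *network* consists of a set $E$ of elements, weights $\omega:E\to\mathbb Z$, and a bipartite graph whose sides are called *sources* and *sinks*. Each vertex is owned by an element. Given $X\subseteq E$, a source is *active* if its owner is in $X$, and a sink is *active* if its owner is outside $X$. An edge is active if both its ends are. Let $\nu(X)$ be the size of a maximum matching of active edges, and put

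$$F(X)=\omega(X)+\nu(X).$$

This function is submodular (Subsection 2.5.1).

Our networks have *main* vertices and *pendant* vertices. A pendant has exactly one neighbor, which is a main vertex. There are four kinds of elements.

- A *plus* element $e$ has weight $1$ and owns a main sink $[e]$. It may also own one pendant sink.
- A *minus* element $e$ has weight $-1$ and owns a main source $[e]$. It may also own one pendant source.
- A *helper* has weight $0$ and owns just one pendant.
- A *dummy* has weight $0$ and owns nothing.

A plus or minus element is *heavy* if it owns a pendant, and *light* otherwise. We say that $e$ *points at* $e'$, written $e\to e'$, if the pendant of $e$ is adjacent to $[e']$. No element will be pointed at twice.

A *plus chain* is a triple $s\to t\to z$ whose *head* $s$ is heavy plus, whose *middle* $t$ is heavy minus, and whose *anchor* $z$ is light plus. A *minus chain* has the opposite signs. Nothing will point at a head. A light element that is not an anchor is *free*. Helpers point only at free elements.

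**What we build.** Scale the plan so that all labels are integer multiples of $2^k$. Working from the leaves up, we build for each node $I$, with label $(x,y,g)$, a network $N_I$ with element set $E_I$ and function $F_I$, and a set $S_I\subseteq E_I$. The network has $x$ light plus elements, $y$ light minus elements, and $g$ disjoint chains that contain all heavy elements.

We also maintain a *pairing*. This is a collection of disjoint pairs, each consisting of a plus and a minus element that own adjacent vertices. The unpaired plus and minus elements must all be light and of the same sign. That sign is necessarily the sign of $x-y$.

A free element is created together with a helper pointing at it exactly when it will be made an anchor at a higher node. This is not circular. The choices below do not depend on helpers, so they can be made in a preliminary pass that creates each middle element only when it is needed.

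**Leaves.** Create $x$ light plus and $y$ light minus elements, and join all their main sources to all their main sinks. Create $\min(g,x)$ plus chains and $g-\min(g,x)$ minus chains, with new heads and middles and with distinct light elements as anchors. Add the required helpers and two dummies.

The set $S_I$ consists of the free plus elements and their helpers, the heads and middles of the plus chains, the anchors of the minus chains, and one dummy. Pair each head with its middle, and form $\min(x,y)$ pairs of light elements.

**Internal nodes.** Start from the disjoint union of $N_L$ and $N_R$. By (4),

$$\delta:=g-g_L-g_R=x_L-g_R=y_R-g_L\ge0.$$

Let $A$ be the number of free plus elements of $N_L$, and $B$ the number of free minus elements of $N_R$. Then $A+B\ge(x_L-g_L)+(y_R-g_R)=2\delta$. Put $\delta^+=\min(\delta,A/2)$ and $\delta^-=\delta-\delta^+\le B/2$. These are integers, because by induction the numbers of free elements of each sign at height $j$ are multiples of $2^{k-j}$.

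1. Choose $2\delta^+$ free plus elements of $N_L$. Make half of them anchors, giving priority to unpaired elements. The other half will be heads. Assign a distinct anchor $z$ to each head $s$.
2. For each such $s$ and $z$, turn the helper $t$ of $z$ into a heavy minus element by giving it weight $-1$ and a new main source $[t]$. Give $s$ a pendant adjacent to $[t]$. Create a new free plus element $s^*$ and the edge $[t][s^*]$.
3. Do the same, with signs reversed and sources and sinks exchanged, for $2\delta^-$ free minus elements of $N_R$.
4. Join each original main source of $N_R$ to each original main sink of $N_L$, unless both owners are now heavy. Call these the *crossing edges*.
5. Let $S_I$ consist of $E_R$, the newly created free plus elements, and their helpers.

Each $s^*$ replaces $s$ as a light element, so the counts of light elements and chains are as required. No element points across the partition $(S_I,E_I\setminus S_I)$.

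The crossing edges join $y_R+g_R=g$ sources to $x_L+g_L=g$ sinks. The number of heavy owners among these sources equals the number of light owners among these sinks:

$$g_R+\delta^-=x_L-\delta^+.\tag{6}$$

Hence the crossing edges contain a perfect matching.

It remains to extend the pairing. By (5), the unpaired elements of $N_L$ and $N_R$ can have opposite signs only if those of $N_L$ are plus and those of $N_R$ are minus. In that case, the priority rule ensures that at most half of each group became heavy. We can therefore pair off the whole smaller group along crossing edges: first pair its heavy members with light members of the other group, then pair its light members arbitrarily.

Finally, in all cases, consider each new chain $s\to t\to z$. If $s$ is paired, pair $t$ with $s^*$. Otherwise pair $t$ with $s$ and leave $s^*$ unpaired. All unpaired elements are again light and of one sign.

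**Properties.** In the following claims, $I$ is a node with label $(x,y,g)$.

**Claim 2.6.** *We have $\max F_I=x+g$. If $I$ is the root, then $F_I\ge0$.*

**Claim 2.7.** *Let $I$ be internal and let $C=E_I\setminus S_I$. Then $F_I(X)=F_L(X\cap E_L)$ for $X\subseteq C$, and $F_I(C\cup X)=F_I(C)+F_R(X\cap E_R)$ for $X\subseteq S_I$.*

**Claim 2.8.** *We have $F_I(S_I)=x$, and no subset or superset of $S_I$ has larger value. Moreover, there is a scan order for $F_I$ with the following property. As long as double greedy has maintained $X\subseteq S_I\subseteq Y$, the next element has $\alpha\ge\beta$ if it lies in $S_I$, and $\alpha\le\beta$ otherwise.*

**Claim 2.9.** *Let $I$ be internal. Let $Z$ consist of $S_L$, $S_R$, and the elements created at $I$ that lie outside $S_I$. Then $F_I(Z)\le x$.*

*Proof of Lemma 2.5.* We first define the ground set $M_I\supseteq E_I$ of the call at each node, starting with $M_I=E_I$ at the root. Every element of $M_I\setminus E_I$ will have been created at a proper ancestor $J$ of $I$. Let $\hat S_I$ consist of $S_I$ and those elements of $M_I\setminus E_I$ that lie outside the set $S_J$ of the node that created them. Put $M_L=M_I\setminus\hat S_I$ and $M_R=\hat S_I$. Because of the dummies, $\hat S_I$ and $M_I\setminus\hat S_I$ are both non-empty at every node.

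To remove ties, we use the directed cut functions

$$D_J(X)=|X\cap\hat S_J|\cdot|(M_J\setminus\hat S_J)\setminus X|.$$

Let $\eta_J=\eta^{1+\mathrm{depth}(J)}$ for a small $\eta>0$. For $X\subseteq M_I$, put

$$f_I(X)=F_I(X\cap E_I)+\sum_{J\text{ in the subtree of }I}\eta_JD_J(X).$$

Take $\eta$ so small that, for every $I$, the terms with $J\ne I$ total at most $\eta_I/4$. Our function $f$ is $f_I$ at the root. It is submodular, and it is non-negative by Claim 2.6.

Run double greedy on $f_I$ in the order of Claim 2.8, with $M_I\setminus E_I$ scanned last. While $X\subseteq\hat S_I\subseteq Y$, the term $\eta_ID_I$ contributes at least $\eta_I$ to $\alpha-\beta$ for an element of $\hat S_I$, and at most $-\eta_I$ for any other element. The deeper terms contribute at most $\eta_I/2$ in absolute value. So every comparison is strict, and double greedy outputs $\hat S_I$.

The integer-valued function $D_I$ has $\hat S_I$ as its unique maximizer among subsets of $M_I$. Therefore

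$$X\ne\hat S_I\ \text{ and }\ F_I(X\cap E_I)\le x\quad\Longrightarrow\quad f_I(X)<f_I(\hat S_I).\tag{7}$$

By Claim 2.8, local search makes no move.

If $I$ is internal, Claim 2.7 shows that the two recursive calls receive $f_L$ and $f_R$, up to additive constants. Indeed, in each subproblem $D_I$ and all the terms of the other subtree vanish. If these calls return $\hat S_L$ and $\hat S_R$, their union meets $E_I$ in the set $Z$ of Claim 2.9. By (7), Step 5 then returns $\hat S_I$.

It follows by induction that at any depth $d\le k$, every call returns its set $\hat S_I$. If the leaves have $g=0$, then Claim 2.6 and (7) make $\hat S_I$ the unique global maximum at each leaf. A leaf call then returns it however much further it recurses, so the induction works at every depth.

At the root, the output has value $x+O(\eta)$ and the optimum is at least $x+g$, in the scaled labels. Taking $\eta$ small finishes the proof. ∎

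### 2.5 Proofs

#### 2.5.1 Observations

**Networks.** The submodularity of $\nu$ is a standard property of linking systems [7]. We include the argument. By König's theorem, $\nu(X)$ is the number of active vertices, which is modular in $X$, minus the size of a largest independent set of active vertices. Take such independent sets $(P,Q)$ for $X$ and $(P',Q')$ for $X'$, listing sources first. Then $(P\cup P',Q\cap Q')$ is independent and active for $X\cup X'$, and $(P\cap P',Q\cup Q')$ is independent and active for $X\cap X'$. The total size is unchanged, so $\nu$ is submodular.

Exchanging sources with sinks and negating the weights turns $F(X)$ into $F(E\setminus X)-\omega(E)$. In our construction, this *mirror* operation exchanges plus with minus, $x$ with $y$, $L$ with $R$, and $S_I$ with its complement. The proofs below hold however the chains are divided between the two signs, so each statement comes with its mirror image.

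Activating or deactivating one vertex changes $\nu$ by at most 1. Checking the four kinds of elements shows that all marginal values of $F_I$ lie in $[-1,1]$.

**The recurrence.** The operator $\Phi$ is monotone. It preserves the class of functions that are non-negative, continuous, non-decreasing, symmetric and positively homogeneous. Since $G_1\le G_0$ and $H_1\ge H_0$, we have

$$H_d\le H_{d+1}\le G_{d+1}\le G_d.$$

By induction, each $G_d$ and $H_d$ is a minimum of finitely many rational linear forms, since (1) is then a rational linear program. In particular, rational points have rational optimal splits.

We will use the bound

$$G_d(x,y)\le\frac{x}{d+1}+\frac{(d+2)\,y}2.\tag{8}$$

It holds for $d=0$. For $g=G_{d+1}(x,y)$ and an optimal split, add $g\le u+w$ to

$$(d+1)g\le(d+1)w+q+\tfrac{(d+1)(d+2)}2w.$$

This gives $(d+2)g\le x+\frac{(d+2)(d+3)}2w$, which proves (8) for $d+1$.

Finally, let $\Psi$ be symmetric and $r>0$. Adding the bounds given by the last two terms of (1) shows that

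$$r\Psi\le x+(1+r)y\ \text{ everywhere}\quad\Longrightarrow\quad2r\,\Phi\Psi\le(1+r)(x+y)\ \text{ everywhere}.\tag{9}$$

#### 2.5.2 Proof of Claim 2.6

Every edge has a main endpoint, so the active main vertices cover all active edges. Thus $F_I(X)$ is at most the number of plus elements, which is $x+g$. The set of all plus elements attains this value.

At the root $x=y$, so all plus and minus elements are paired. The pairs give disjoint edges. A pair contributes negative weight only when its minus element is in $X$ and its plus element is not. In that case its edge is active. Hence $F_I(X)\ge0$. ∎

#### 2.5.3 Proof of Claim 2.7

Let $X\subseteq C$, and suppose that $X$ owns $j$ of the main sources added at $I$. Its weight in $N_I$ is $j$ less than the weight of $X\cap E_L$ in $N_L$.

After deleting these $j$ sources, the active edges are exactly those of $N_L$ at $X\cap E_L$. So the matching number in $N_I$ exceeds that in $N_L$ by at most $j$. It does so by exactly $j$, because the edges $[t][s^*]$ match these sources to distinct new sinks, which are owned by $S_I$ and hence active.

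This proves the first identity. The second is its mirror image, with the additive constant fixed by $F_R(\emptyset)=0$. ∎

#### 2.5.4 Proof of Claim 2.8

Drop the subscript $I$. We will designate some elements as *leaders*. Let $X_0$ be the set of leaders in $S$, and let $Y_0$ be $E$ without the leaders outside $S$. We prove:

- (a) $F$ is non-decreasing on subsets of $S$, and $F(S)=x$.
- (b) $F(X)=|X|$ for $X\subseteq X_0$.
- (c) $F(X_0+e)\le F(X_0)$ for every non-leader $e\notin S$.

The mirror statements are that $F$ is non-increasing on supersets of $S$, that $F(Y)=F(E)+|E\setminus Y|$ for $Y\supseteq Y_0$, and that $F(Y_0-e)\le F(Y_0)$ for every non-leader $e\in S$.

These imply the claim for any order that scans all leaders first. A leader in $S$ has $\alpha=1\ge\beta$. A non-leader in $S$ has $\alpha\ge0$ by (a). It is scanned when $Y\subseteq Y_0$, so submodularity and the mirror of (c) give $\beta\le0$. Elements outside $S$ are symmetric.

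**Leaves.** The leaders are the free elements and the middles of the chains. For $X\subseteq S$, the sources that can be active are:

- the pendant of the middle of a plus chain, whose only neighbor is always active;
- the main source of that middle, whose only neighbor is the pendant of the head;
- the main source of the anchor of a minus chain, which is adjacent to the always active pendant of that chain's middle;
- the pendant of a helper.

The edges just listed are disjoint, so all active sources with an active neighbor can be matched at once. Consequently, $F(X)$ counts the plus chains whose head or middle is in $X$, together with the free plus elements that are in $X$ or have a helper in $X$. This gives (a) and (b).

For (c), note that every active source is matched at $X_0$. Adding the anchor of a plus chain adds weight 1 and leaves one of these sources with no active neighbor. Adding the head of a minus chain adds weight $-1$ and increases $\nu$ by at most 1, because its main source is isolated. The remaining non-leaders outside $S$ have weight 0 and own no source.

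**Internal nodes.** The leaders in $S$ are the owners of pendant sources and the plus elements at which nothing points. The leaders outside $S$ are defined by the mirror rule.

Let $X\subseteq S$. All its main sources can be matched along crossing edges, which cancels the weight of its minus elements. Its pendant sources lead to distinct plus elements of $S$. Therefore

$$F(X)=\#\{\text{plus elements of }S\text{ that lie in }X\text{ or are pointed at from }X\}.$$

The set $S$ has $x_R+g_R+\delta=x$ plus elements, and each leader in $S$ accounts for a different one. This gives (a) and (b).

For (c), let $K$ consist of the main sinks of the pointed-at plus elements of $S$, and the main sinks of the plus elements of $E_L$ that are light in $N_I$. The minus elements of $X_0$ are the $g_R+\delta^-$ heavy minus elements of $S$. So (6) gives $|K|=\nu(X_0)$.

The set $K$ covers every edge that is active at $X_0$. This is clear for edges at pendant sources. The main source of a heavy minus element of $S$ has three possible kinds of neighbors:

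- The pendant of the head of its own chain. That head is a leader, so the pendant is inactive.
- A main sink owned by $S$. This sink is in $K$ or is owned by a leader.
- The other end of a crossing edge. Its owner is light, so it is in $K$.

Now add a non-leader $e\notin S$. There are three cases.

- If $e$ is a light plus element, the weight rises by 1, and $K-[e]$ covers the active edges.
- If $e$ is a dummy or the helper of a plus element, the weight is unchanged, and $K$ is still a cover.
- Otherwise $e$ is a pointed-at minus element, so it is light or is the middle of a plus chain. The weight falls by 1. If $e$ has a pendant, its neighbor is in $K$. Thus $K+[e]$ is a cover.

In each case $F$ does not increase. ∎

#### 2.5.5 Proof of Claim 2.9

We first show that the active edges of $N_L$ at $S_L$ have a minimum vertex cover $K_L$ containing every active main sink of a light element. If $L$ is a leaf, take the main vertices of all anchors. If $L$ is internal, the active edges are exactly its crossing edges. These have a perfect matching, so we can take their sink side. By the mirror argument, the active edges of $N_R$ at $S_R$ have a minimum cover $K_R$ containing every active main source of a light element.

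Now consider $N_I$ at $Z$. The set $K_L\cup K_R$ covers the active edges inherited from the children. It also covers the active crossing edges, because each has an endpoint with a light owner.

The helpers created at $I$ have inactive pendants: those that own sources are outside $Z$, and those that own sinks are in $Z$. Every other new edge meets $[t]$ for some new chain $s\to t\to z$. Add $[t]$ to the cover whenever it is active.

For a new plus chain, $s^*\notin Z$. Adding $[t]$ costs 1 exactly when $t\in Z$, and then the new weight $-1$ of $t$ cancels this cost. For a new minus chain, either $t\in Z$ and its new weight is $+1$, or $t\notin Z$ and adding $[t]$ costs 1. In both cases the weight $-1$ of $s^*\in Z$ cancels the increase. Therefore

$$F_I(Z)\le F_L(S_L)+F_R(S_R)=x_L+x_R=x.\qquad∎$$

#### 2.5.6 Proof of Lemma 2.1

Write $a=h(\emptyset)$, $b=h(M')$, $x=v-a$, $y=v-b$ and $\theta=\epsilon f(OPT)$. Let $O$ maximize $h$, and put $g=h(O)-v$. By (2), we have $x,y\ge0$ and $g\le x+y$. This settles $d=0$.

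Any two values of $h$ differ by at most $f(OPT)$. So (3) shows that all subsets and supersets of $S$ have value at most $v+\theta$. This settles the case $S\in\{\emptyset,M'\}$.

Otherwise, let $c=h(S^c)$, $v_1=h(T_1)$ and $v_2=h(S^c\cup T_2)$. As in [3], submodularity gives

$$\begin{aligned}
v&\ge h(T_1\cup T_2)\ge v_1+v_2-c,\\
h(O\cap S^c)&\ge h(O)+a-h(O\cap S)\ge g+a-\theta,\\
h(O\cup S^c)&\ge h(O)+b-h(O\cup S)\ge g+b-\theta,\\
c&\ge h(O\cap S^c)+b-h(O\cup S)\ge g+a+b-v-2\theta.
\end{aligned}$$

Put $p=v_1-c$, $q=v_2-c$, $u=x-q$ and $w=y-p$. By (2) for the recursive calls and the first line above,

$$p,q\ge0,\qquad u\ge v_1-a\ge0,\qquad w\ge v_2-b\ge0.$$

So this is a split of $(x,y)$. The first and fourth lines give $g\le u+w+2\theta$. The second line and the induction hypothesis give

$$g\le(v_1-a)+\big(h(O\cap S^c)-v_1\big)+\theta\le u+G_{d-1}(u,p)+(d+1)\theta.$$

In the same way, the third line gives $g\le w+G_{d-1}(q,w)+(d+1)\theta$. Hence $g\le G_d(x,y)+(d+1)\theta$. ∎

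#### 2.5.7 Proof of Lemma 2.2

Let $(x,y)\in[0,1]^2$ and $k\ge1$, and suppose that $\gamma=G_{k+j}(x,y)-H_k(x,y)>0$. Take a split that is optimal for $G_{k+j}(x,y)$, and evaluate its three terms with $H_{k-1}$. One of them is at most $H_k(x,y)$. It cannot be $u+w$, so by symmetry assume that

$$u+H_{k-1}(u,p)\le H_k(x,y).$$

Then $G_{k+j-1}(u,p)-H_{k-1}(u,p)\ge\gamma$. In passing to $(u,p)$, neither coordinate has increased, and the $H$-value has dropped by at least the smaller coordinate of the new point.

After $k$ such steps we reach a point $(x',y')$ with $G_j(x',y')\ge\gamma$ and $k\min(x',y')\le H_k(x,y)\le2$. By (8) and symmetry,

$$\gamma\le\frac1{j+1}+\frac{j+2}k.$$

Taking $j=\lceil\sqrt k\,\rceil$ shows that the two monotone sequences converge uniformly on $[0,1]^2$ to the same limit. Homogeneity extends this to bounded sets. Passing to the limit in (1) gives $\Phi G=G$. ∎

#### 2.5.8 Proof of Lemma 2.4

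Let $\Psi_k$ denote $G_k$ throughout, or $H_k$ throughout. Call a non-negative rational triple $(x,y,g)$ *$k$-admissible* if $g\le\Psi_k(x,y)$, with equality when $xy>0$. It suffices to give every $k$-admissible triple with $k\ge1$ two $(k-1)$-admissible children satisfying (4) and (5).

Take a rational optimal split for $\Psi_k(x,y)$. Replace $u$ by $\min(u,g)$ and $w$ by $\min(w,g)$, increasing $q$ and $p$ accordingly. All three terms of (1) remain at least $g$. Give the children the labels

$$(u,\,p,\,g-u)\qquad\text{and}\qquad(q,\,w,\,g-w).$$

Then (4) holds. If $xy=0$, admissibility and (5) are immediate.

If $xy>0$, no split makes all three terms exceed $g$. Suppose that $p>0$ and the second term exceeds $g$. Then slightly increasing $w$ makes all three terms exceed $g$, a contradiction. So the left child is admissible, and by symmetry so is the right child.

If (5) failed, we would have $p>u$ and $q>w$. The split with $(u',w')=(q,p)$ has terms

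$$q+p,\qquad q+\Psi_{k-1}(q,w),\qquad p+\Psi_{k-1}(u,p).$$

All three would exceed $g$, again a contradiction. ∎

#### 2.5.9 Proof of Theorem 1.2

The sequence $\rho_d$ is non-decreasing by Lemma 2.2. We treat the remaining assertions in turn.

**Small depths.** Induction with the split $(u,w)=(1,0)$ gives $G_d(d+1,0)\ge1$. A second induction, using $(u,w)=(d+1,1)$ to pass from $d$ to $d+1$, gives

$$G_d\big(\tfrac{d(d+1)}2,\,1\big)\ge d+1.$$

Thus $G_1(1,1)\ge2$, $G_2(3,1)\ge3$ and $G_3(6,1)\ge4$. The splits $u=w=3$ and $u=w=6$ now give $G_3(4,4)\ge6$ and $G_4(7,7)\ge10$.

In the other direction, $G_1(1,1)\le G_0(1,1)=2$. By (8), $2G_1\le x+3y$, so (9) gives $4G_2\le3(x+y)$. Hence $G_2(1,1)=G_3(1,1)=\frac32$.

By (8) we also have $3G_2\le x+6y$. An optimal split for $g=G_3(x,y)$ therefore satisfies

$$3g\le4u+6p,\qquad3g\le q+9w,\qquad4g\le3q+7w.$$

Adding these with weights $15$, $9$ and $17$ gives $140g\le60x+200y$. Now (9) with $r=\frac73$ yields $G_4(1,1)\le\frac{10}7$. This proves the five stated values.

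To study the limit, we first bound $G$ on the whole quadrant.

**Claim 2.10.** $\frac43\sqrt{xy}\le G(x,y)\le\sqrt{2xy}$.

*Proof.* For the upper bound, let $\Psi=\sqrt{2xy}$. It suffices to show that $\Phi\Psi\le\Psi$, since then $H_d\le\Psi$ for all $d$. By homogeneity, we need only show that $\Phi\Psi(x,y)\ge1$ implies $xy\ge\frac12$.

Take a split whose three terms are at least 1. As in Subsection 2.5.8, we may assume that $u,w\le1$. Then $u,w>0$, $p\ge(1-u)^2/(2u)$ and $q\ge(1-w)^2/(2w)$. Expanding $(u+q)(w+p)$ gives

$$4uw\big(xy-\tfrac12\big)\ge2uw(u+w-1)^2+(1-u)^2(1-w)^2\ge0.$$

For the lower bound, let $\Psi=\frac43\sqrt{xy}$. Since $\Psi\le G_0$, it suffices to show that $\Phi\Psi\ge\Psi$. Given $u,w\in(0,1]$ with $u+w\ge1$, put

$$p=\frac{9(1-u)^2}{16u},\qquad q=\frac{9(1-w)^2}{16w}.$$

The last two terms of (1) equal 1, so $\Phi\Psi\ge1$ at $(x,y)=(u+q,w+p)$. We check that $\Psi\le1$, that is, $xy\le\frac9{16}$, along two segments.

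- For $(u,w)=(\frac35+s,\frac35-s)$ with $0\le s\le\frac25$, we have $256uw(xy-\frac9{16})=s^2(49s^2-\frac{216}{25})\le0$.
- For $u=1$ and $0<w\le\frac15$, we have $xy-\frac9{16}=w(9w-2)/16\le0$.

Along this path, $x/y$ varies continuously from 1 to $\infty$. Homogeneity and symmetry give $\Phi\Psi\ge\Psi$ whenever $xy>0$. The case $xy=0$ is trivial. ∎

**No finite depth attains the limit.** We show by induction that $G_d>G$ away from the origin. On the axes, $G=0<G_d$. For $xy>0$, we have $G(x,y)\le\sqrt{2xy}<x+y$, which is the case $d=0$.

For the induction step, take an optimal split for $g=\Phi G(x,y)>0$. Neither $(u,p)$ nor $(q,w)$ is the origin, so replacing $G$ by $G_d$ makes the last two terms exceed $g$. Since $x+y>g$, moving $(u,w)$ slightly towards $(x,y)$ makes the first term exceed $g$ as well. Hence $G_{d+1}(x,y)>g$.

**The rate of convergence.** Put $G^\sigma(x,y)=G(x+\sigma y,\,y+\sigma x)$ and $\kappa=1/20000$. We claim that

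$$\Phi G^\sigma\le G^{\sigma'}\qquad\text{for }0<\sigma\le\tfrac1{72},\quad\text{where }\sigma'=\sigma-\kappa\sigma^{3/2}.\tag{10}$$

We may assume that $x=1\ge y$. Take an optimal split for $g=\Phi G^\sigma(1,y)$, and note that $g\le2$. If $g\le\frac43\sqrt{y+\sigma/2}$, then (10) follows from Claim 2.10. Otherwise $w\le y<\frac34g$ and $g^2>\frac89(y+\sigma)$. In particular, $g\ge\sqrt\sigma/2\ge\sigma$.

Put $U=u+\sigma p$, $P=p+\sigma u$, $Q=q+\sigma w$ and $W=w+\sigma q$. Since $g\le w+\sqrt{2QW}$, we have $QW\ge g^2/32$. Together with $W\le y+\sigma$ and $Q\le2$, this gives

$$Q\ge\tfrac1{36},\qquad q\ge\tfrac1{72},\qquad W\ge\tfrac{g^2}{64}.$$

Let $\tau=\sigma q/(g+\sigma q)$, so that $\tau\ge\sigma/(144g)$. Consider the split with parts $(U,P)$ and $(1-\tau)(Q,W)$, evaluated with $G$. Its first term is at least $u+w\ge g$, because $g\ge w$ implies $(1-\tau)W\ge w$. Its second term is at least $u+G^\sigma(u,p)\ge g$. Its third term is at least $(1-\tau)(g+\sigma q)=g$. Since $\Phi G=G$, we get

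$$G(1+\sigma y-\tau Q,\ y+\sigma-\tau W)\ge g.$$

Both $\tau Q\ge\sigma/10368$ and $\tau W\ge\sigma g/9216$ are at least $\kappa\sigma^{3/2}$. This proves (10).

By Claim 2.10, monotonicity and homogeneity, $G^{1/72}>G$ on the segment $x+y=1$. So Lemma 2.2 gives $G_{d_0}\le G^{1/72}$ for some $d_0$. Each application of (10) raises $\sigma^{-1/2}$ by at least $\kappa/2$. Thus $G_d\le G^{\sigma_d}$ with $\sigma_d=O(1/d^2)$. As $G^\sigma(1,1)=(1+\sigma)G(1,1)$, we conclude that $\rho_\infty-\rho_d=O(1/d^2)$.

**The bound $\rho_\infty>0.427$.** Call a pair $(t,r)$ *valid* if $rG(x,y)\le x+ty$ everywhere. Increasing $t$ or decreasing $r$ preserves validity. We use three further rules.

1. If $r^2\le2t$, then $(t,r)$ is valid, by Claim 2.10.
2. If $(t,r)$ is valid, then so is $(1/t,r/t)$, by symmetry.
3. If $(t',r')$ is valid, $t\ge t'+r'$, $\ell\ge0$ and $\ell^2\le2t(1-\ell)$, then $(t,r'+\ell)$ is valid.

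To prove the third rule, take an optimal split for $g=G(x,y)$. Add the inequalities $r'g\le r'w+q+t'w\le q+tw$ and $\ell g\le\ell u+\ell\sqrt{2up}\le u+tp$.

Each row below applies the third rule.

| $(t',r')$ | why it is valid | $\ell$ | new valid pair |
|---|---|---|---|
| (0.845, 1.3) | rule 1 | 0.836 | (2.145, 2.136) |
| (0.467, 0.995) | previous row and rule 2 | 0.788 | (1.47, 1.783) |
| (0.681, 1.212) | previous row and rule 2 | 0.821 | (1.896, 2.033) |
| (1.896, 2.033) | previous row | 0.897 | (3.93, 2.93) |

By (9), $G(1,1)\le3.93/2.93$. Hence $\rho_\infty\ge2.93/6.86>0.427$.

**The bound $\rho_\infty<0.428$.** Call a point *good* if $G$ is at least 1 there. By Claim 2.10, every point with $xy=\frac9{16}$ is good.

The point $(\frac{44}9,\frac19)$ is also good. Indeed, $G(9,1)\ge4$, and the split $(u,w)=(g+1,1)$ shows that $G(x,1)\ge g$ implies $G(x+g+1,1)\ge g+1$. Five such steps give $G(44,1)\ge9$.

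If $P_1=(x_1,y_1)$ and $P_2=(x_2,y_2)$ are good and $x_1y_2\ge1$, then

$$\frac{P_1}{1+x_1}+\frac{P_2}{1+y_2}$$

is good. To see this, use the two summands as $(u,p)$ and $(q,w)$ in (1). Each row below applies this rule and rounds the result up.

| $P_1$ | $P_2$ | new good point |
|---|---|---|
| (5.625, 0.1) | (1.125, 0.5) | (1.5991, 0.3485) |
| (9, 0.0625) | (1.5991, 0.3485) | (2.0859, 0.2647) |
| (12.5, 0.045) | (2.0859, 0.2647) | (2.5753, 0.2127) |
| (2.5753, 0.2127) | (0.625, 0.9) | (1.0493, 0.5332) |
| (44/9, 1/9) | (1.0493, 0.5332) | (1.5146, 0.3667) |
| (1.5146, 0.3667) | (0.3667, 1.5146) | (0.7482, 0.7482) |

Thus $G(1,1)\ge1/0.7482$, and $\rho_\infty\le0.7482/1.7482<0.428$. This completes the proof of Theorem 1.2. ∎
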